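# The Exact Exponent of a Mean-Square Separation Between Linear Transformers and Janossy Pooling Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper exhibits a normalized functional of probability measures on $\mathbb S^{d-1}$ that a one-layer linear Transformer computes with latent dimension one. Uniform approximation of this functional by $r$-ary Janossy pooling needs latent dimension $\Omega_r(4^d/d^{r-1/2})$. That paper conjectures a mean-square analogue and leaves sharpness open. We prove the conjecture and determine how far the mean-square bound can be raised. Under the original input distribution, the latent dimension needed for $L^2$ error $1/2$ is $\Theta_r(4^d/d^{r-1/2})$ for every fixed $r\ge2$. Under the worst input distribution, at any fixed accuracy and arity, it is $16^d$ up to factors polynomial in $d$. When the arity grows, the base remains $16$ exactly when $\log r=o(d)$. We also show that, under any given input distribution, DeepSets approximate a one-layer linear Transformer with Lipschitz parameter $\Lambda$ to $L^2$ error $\varepsilon\le\Lambda/2$ with latent dimension $O(d^2+d(\Lambda/\varepsilon)^2\log(\Lambda/\varepsilon))$. An exponential mean-square separation for this model therefore requires $\Lambda/\varepsilon$ to be exponentially large. All lower bounds allow arbitrary continuous feature maps and readouts.

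## 1 Introduction

Networks that act on sets or distributions must combine many input elements into one prediction. Janossy pooling (Murphy et al., 2019) averages a feature map over $r$-tuples of elements and applies a readout. The case $r=1$ is DeepSets (Zaheer et al., 2017). Attention allows the features of one element to depend on the whole input. One way to measure this advantage is to ask how many pooled coordinates a Janossy network needs to imitate an attention layer.

Anonymous (2026), referred to below as [A], studies this question for

$$\boldsymbol m_\rho=\int x\,d\rho(x),\qquad h(\rho)=\int|\langle x,\boldsymbol m_\rho\rangle|\,d\rho(x),\tag{1}$$

where $\rho$ is a probability measure on $\mathbb S^{d-1}$. A linear Transformer computes $h$ with one pooled coordinate. For an exponentially rescaled version $f$ of $h$, [A] proves a latent-dimension lower bound of order $4^d/d^{r-1/2}$. The bound holds in mean square for $r=1$, but only in the uniform norm for $r\ge2$. In the latter case the proof finds two inputs with equal pooled features, which does not control the error on a typical input. The limitations stated in [A] lead to the following question:

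*Does the separation hold in mean square for every arity, and how large can it be?*

We answer both parts.

- We prove the $L^2$ conjecture of [A] with the same functional, the same input distribution, and the threshold $4^d/d^{r-1/2}$. For each fixed $r\ge2$, this threshold is optimal for that distribution up to a constant factor.
- We construct harder input distributions for the same functional. At fixed accuracy they raise the lower bound to $16^{d-o(d)}$ for every subexponential arity, and we prove a matching mean-square upper bound.
- We bound the mean-square advantage of every Lipschitz one-layer linear Transformer over DeepSets. Up to polynomial factors in $d$, no such Transformer with the same Lipschitz parameter is harder than $f$.

The main difficulty is that pooled features are exact real numbers that depend nonlinearly on the input. We handle this through the geometry of typical fibers of polynomial maps.

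## 2 Related Work

**Expressivity of invariant networks.** Zweig & Bruna (2022) separate DeepSets from pairwise pooling under analyticity assumptions. With arbitrary continuous maps and a fixed number of input elements, polynomial latent dimension suffices (Wang et al., 2024). Lower bounds in that setting are due to Wagstaff et al. (2022) for DeepSets and Syed et al. (2026) for higher arity. The arguments of Syed et al. and of [A] for $r\ge2$ use the Borsuk–Ulam theorem and concern uniform error. We take from [A] the functional (1), the harmonic perturbations of the uniform measure, and the expansion of pooled features in the barycenter direction.

**Subspace sketches and sampling.** Storing $b\mapsto\int|\langle x,b\rangle|\,d\rho(x)$ approximately is the $\ell_1$ subspace sketch problem. Bourgain et al. (1989) use spherical harmonics to bound the number of points needed. Li et al. (2021) prove a nearly quadratic lower bound in $1/\varepsilon$ on the number of bits in dimension $\Omega(\log(1/\varepsilon))$, and Li et al. (2023) treat fixed dimension. These results suggest our exponent. They do not cover exact real features that may depend polynomially on both the measure and the query.

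Our sampling upper bounds use a linear $\ell_1$ sampler. Its construction is a Poisson-process version of the exponential scaling and coordinate duplication of Jayaram & Woodruff (2021).

**Fibers of maps.** A continuous map from a sphere to a low-dimensional space can have small fibers through most points (Alpert & Guth, 2015). An average-case argument must therefore use more than continuity. We follow the method of the quantitative Sard theorem (Yomdin & Comte, 2004), selecting a point on each fiber and bounding the volume of the selected set. We track the dependence on dimension and then amplify the estimate using random subspaces.

## 3 Setup and main results

**Notation.** Throughout, $d\ge3$, vector norms are Euclidean, and logarithms are natural. The letters $c,C$ denote positive absolute constants, and subscripts indicate further dependence. We give $\mathcal P(\mathbb S^{d-1})$ the weak-$*$ topology and call a Borel probability measure on it an *input distribution*.

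Let $\nu_k$ be the uniform probability measure on $\mathbb S^{k-1}$. The vector $Y_{k,q}(x)\in\mathbb R^{L_{k,q}}$ lists an $L^2(\nu_k)$-orthonormal basis of spherical harmonics of degree $q$. Let $K_{k,j}$ be the dimension of the polynomials of degree at most $j$ on $\mathbb S^{k-1}$, with $K_{k,-1}=0$. Counting monomials gives $K_{k,j}\le\min\{(k+1)^j,(j+1)^k\}$.

### 3.1 Architectures and the hard functional

The class $\mathcal G_M^{(r)}$ consists of the functionals

$$g(\rho)=\phi_2\Big(\int\phi_1\,d\rho^{\otimes r}\Big),$$

where $\phi_1:(\mathbb S^{d-1})^r\to\mathbb R^M$ and $\phi_2:\mathbb R^M\to\mathbb R$ are continuous. For a target $v$, define

$$M_r(v,\varepsilon;\pi)=\min\{M:\ \|g-v\|_{L^2(\pi)}\le\varepsilon\text{ for some }g\in\mathcal G_M^{(r)}\},$$

$$M_r(v,\varepsilon)=\sup_\pi M_r(v,\varepsilon;\pi).$$

A lower bound on either quantity also applies to uniform approximation.

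A one-layer linear Transformer is a functional

$$T(\rho)=\varphi_2\Big(\int\varphi_1(\mathrm{Attn}_\rho(x))\,d\rho(x)\Big),\qquad
\mathrm{Attn}_\rho(x)=\int\langle\mathcal A_Q(x),\mathcal A_K(y)\rangle\mathcal A_V(y)\,d\rho(y),$$

with affine $\mathcal A_Q,\mathcal A_K,\mathcal A_V$ and continuous $\varphi_1,\varphi_2$. Its *Lipschitz parameter* is

$$\Lambda=\mathrm{Lip}(\varphi_2)\,\sup_\rho\mathrm{Lip}\big(\varphi_1\circ\mathrm{Attn}_\rho|_{\mathbb S^{d-1}}\big).$$

The choices $\mathrm{Attn}_\rho(x)=\langle x,\boldsymbol m_\rho\rangle$, $\varphi_1=|\cdot|$ and $\varphi_2=\mathrm{id}$ represent $h$ with $\Lambda=1$.

Fix $3\le k\le d$, an even $q\ge2$, and $s,t>0$. Regard $\mathbb S^{k-1}$ as a subsphere of $\mathbb S^{d-1}$. For independent $A\sim\nu_{L_{k,q}}$ and $b\sim\nu_k$, put

$$H_A=\langle A,Y_{k,q}\rangle,\qquad
d\mu_{A,b}=(1+s\langle b,x\rangle+tH_A(x))\,d\nu_k(x),\qquad F=H_A(b).\tag{2}$$

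By orthogonality, the signed measure $\mu_{A,b}$ has mass one and barycenter $sb/k$, and $\mathbb EF^2=1$. Whenever $\mu_{A,b}$ is nonnegative,

$$h(\mu_{A,b})=\frac sk\big(\gamma_{k,0}+t\gamma_{k,q}F\big),\tag{3}$$

where $\gamma_{k,q}$ is the cosine-transform eigenvalue recalled in Appendix C.

The distribution $\pi_d$ of [A] is the law of $\mu_{A,b}$ with

$$k=d,\qquad q=2\lfloor d/2\rfloor,\qquad s=\eta,\qquad t=\eta/\sqrt{L_{d,q}},$$

where $\eta\in(0,1/2)$ is fixed. Its normalized functional is

$$f=\kappa_d\Big(h-\frac{\eta\gamma_{d,0}}d\Big),\qquad \kappa_d=\frac{d\sqrt{L_{d,q}}}{\eta^2\gamma_{d,q}}.$$

Thus $f(\mu_{A,b})=F$ under $\pi_d$. Here $L_{d,q}=\Theta(4^d/\sqrt d)$ and $|\kappa_d|=\Theta_\eta(4^dd^{9/4})$.

### 3.2 Main results

**The original distribution.** Our first theorem proves the conjecture and identifies the order of the latent dimension.

**Theorem 3.1 (Sharp bound under $\pi_d$).** *Fix $r\ge2$.*

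1. *Every $g\in\mathcal G_M^{(r)}$ satisfies*
$$\|g-f\|_{L^2(\pi_d)}^2\ge1-C_r\,\frac{Md^{r-1/2}}{4^d}.$$
2. *Some $g\in\mathcal G_M^{(r)}$ with $M\le C_r4^d/d^{r-1/2}$ equals $f$ on the support of $\pi_d$.*

*Consequently, $M_r(f,a;\pi_d)=\Theta_{r,a}(4^d/d^{r-1/2})$ for every $a\in(0,1)$.*

The uniform lower bound in [A] uses only measures in this support. Part 2 shows that improving its order requires different inputs.

**The worst distribution.** Different inputs give a nearly quadratic improvement. We state it first for the unnormalized functional.

**Theorem 3.2 (Worst-distribution bounds).** *There is an absolute $\varepsilon_0\in(0,1/2)$ with the following property. Let $e^{-2d}\le\varepsilon\le\varepsilon_0$ and $\ell=\log(1/\varepsilon)$. For every $r\ge1$,*

$$\frac1{\varepsilon^2}\max\Big\{\frac{c}{r^3\ell^{\,r+7}},\ e^{-C\sqrt{\ell\log(2r)}}\Big\}
\ \le\ M_r(h,\varepsilon)\ \le\ Cd\ell\Big(1+\frac1{r^2\varepsilon^2}\Big).$$

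**Corollary 3.3 (The base is 16).** *Fix $a>0$. For fixed $r\ge1$ and all sufficiently large $d$,*

$$c_{r,a,\eta}\,\frac{16^d}{d^{r+5/2}}\le M_r(f,a)\le C_{a,\eta}\,16^dd^{13/2}.$$

*For a sequence of arities $r_d$, we have $M_{r_d}(f,a)^{1/d}\to16$ if and only if $\log r_d=o(d)$.*

**Other Transformers.** Changing the target while keeping its Lipschitz parameter cannot increase this base.

**Theorem 3.4 (Limit on mean-square separations).** *Let $T$ be a one-layer linear Transformer on $\mathcal P(\mathbb S^{d-1})$, of any latent dimension, with finite Lipschitz parameter $\Lambda$. For $0<\varepsilon\le\Lambda/2$,*

$$M_1(T,\varepsilon)\le\frac{d(d+3)}2+Cd\,\frac{\Lambda^2}{\varepsilon^2}\log\frac\Lambda\varepsilon.$$

**Remark 3.5.** If $\Lambda/\varepsilon$ is polynomial in $d$, no input distribution gives a superpolynomial mean-square separation. The exponential rescaling in [A] is therefore necessary for its $L^2$ result. At $\Lambda=|\kappa_d|$ and fixed accuracy, $f$ attains the bound of Theorem 3.4 up to polynomial factors in $d$.

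Section 4 outlines the arguments. Appendices A and B contain the complete proofs.

## 4 Proof Sketches

### 4.1 Polynomial measurements of a random direction

We say that a polynomial map $P$ has *type $(m,m',r)$* if it has $m\ge1$ components, all of degree at most $r$, and at most $m'$ of them are not affine. We first show that such a map rarely locates its argument precisely.

**Lemma 4.1 (No precise recovery).** *Let $P:\mathbb R^{n+1}\to\mathbb R^m$ have type $(m,m',r)$, with $r\ge2$ and $n\ge3mr$. Put $D=r(m'+1)$, and let $X$ be uniform on $\mathbb S^n$. For every Borel map $\psi:\mathbb R^m\to\mathbb R^{n+1}$ and $0<\delta\le1/(256r)$,*

$$\mathbb P\big(\|X-\psi(P(X))\|<\delta\big)\le C\sqrt n\,(256r\delta)^{n/(8D)}.$$

Now suppose that an estimate is only weakly correlated with a high-dimensional vector $A$. Project it onto a random low-dimensional subspace containing $A$. This preserves the component along $A$ and removes most of the rest, so weak correlation becomes precise recovery inside the subspace. Lemma 4.1 then gives the following bound.

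**Lemma 4.2 (Polynomial projection lemma).** *Let $L\ge2$ and $A\sim\nu_L$. If $P$ has type $(m,m',r)$, then*

$$\mathbb E\big\|\mathbb E[A\mid P(A)]\big\|^2\le Cr^3\,\frac{m+(m'+1)\log L}{L}.$$

### 4.2 Proof sketch of Theorem 3.1

**Step 1: Energy retained by pooling.** We expand the pooled vector as a polynomial in $b$ and reveal all its coefficients to the readout. These coefficients are polynomials in $A$, so Lemma 4.2 applies.

**Lemma 4.3 (Retained energy).** *In the setting of (2), let $L=L_{k,q}$ and $Z=\int\phi_1\,d\mu_{A,b}^{\otimes r}\in\mathbb R^M$. The measure $\mu_{A,b}$ may be signed. Then*

$$\mathbb E\big|\mathbb E[F\mid Z]\big|^2\le Cr^3\,\frac{MK_{k,r-1}+(MK_{k,r-2}+1)\log L}{L}.$$

**Step 2: Dimension count.** Under $\pi_d$, we have $\log L=O(d)$. This factor multiplies $K_{d,r-2}=O_r(d^{r-2})$, so both terms in the numerator are $O_r(Md^{r-1})$. Counting the affine components separately thus gives the sharp power of $d$.

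**Step 3: A matching network.** The readout can multiply a pooled feature by any polynomial in $b$. It therefore suffices to generate all forms of degree $q$ from a short list, using coefficients of degree at most $r-1$.

**Lemma 4.4 (Few generators).** *Fix $r\ge2$ and let $q\le d$. There are $N\le C_r4^d/d^{r-1/2}$ real polynomials $\lambda_1,\dots,\lambda_N$ in $d$ variables such that every real form of degree $q$ equals $\sum_i\lambda_ip_i$ for some polynomials $p_i$ of degree at most $r-1$.*

### 4.3 Proof sketch of the lower bound in Theorem 3.2

**Step 1: Larger perturbations.** The choice $t=\eta/\sqrt{L_{k,q}}$ makes (2) nonnegative for every $A$. A typical harmonic satisfies the much better bound $\|H_A\|_\infty\le C\sqrt{k\log q}$. Conditioning on this event allows a far larger $t$.

**Lemma 4.5 (Harder input distributions).** *Let $3\le k\le d$, let $q\ge k$ be even, and put $L=L_{k,q}$. There is an input distribution $\widetilde\pi_{k,q}$ such that, for every $r\ge1$ and $g\in\mathcal G_M^{(r)}$,*

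$$M\le\frac{cL}{r^3K_{k,r-1}\log L}\quad\Longrightarrow\quad
\|g-h\|_{L^2(\widetilde\pi_{k,q})}^2\ge\frac{c}{q^7L}.$$

**Step 2: Choice of subsphere.** We take $q$ as large as the accuracy allows. For fixed arity we use $k$ of order $\ell$. For growing arity we use $k$ of order $\sqrt{\ell/\log(2r)}$, which balances the losses $q^7$ and $K_{k,r-1}$.

### 4.4 Proof sketch of the sampling upper bounds

**Step 1: Sampling from linear measurements.** A few linear measurements of a probability vector are enough to draw an approximate sample from it.

**Lemma 4.6 (Linear sampler).** *Let $n\ge1$ and $0<\delta\le1/2$. There are a random matrix $S$ with $n$ columns and at most $C\log(n/\delta)$ rows, a Borel decoder with access to the same randomness, and a number $\theta\ge c$ with the following property. For every probability vector $p$, the decoder's output on $Sp$ is within total variation distance $\delta$ of the law that returns $i$ with probability $\theta p_i$ and otherwise reports failure.*

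**Step 2: Monte Carlo inside the readout.** Linear attention depends on the input only through its first two moments. DeepSets can pool these moments together with independent samplers. The readout then evaluates the attention features at the sampled points.

**Lemma 4.7 (Monte Carlo by pooling).** *Let $u:\mathbb S^{d-1}\to\mathbb R^j$ and $\Psi:\mathbb S^{d-1}\times\mathbb R^j\to\mathbb R^{j'}$ be continuous, and put*

$$u_\rho=\int u\,d\rho,\qquad\Phi(\rho)=\int\Psi(x,u_\rho)\,d\rho(x).$$

*Suppose that each $\Psi(\cdot,u_\rho)$ is $\Lambda$-Lipschitz and has range of diameter at most $R$. For every input distribution $\pi$ and $0<\varepsilon\le\Lambda/2$, a vector-valued DeepSets network approximates $\Phi$ within $\varepsilon$ in $L^2(\pi)$ with latent dimension at most*

$$j+Cd(1+R^2/\varepsilon^2)\log(\Lambda/\varepsilon).$$

**Step 3: Using the arity.** For $h$, one $r$-ary feature computes the contribution of a degree-$(r-1)$ polynomial approximation to the absolute value. Only a remainder of size $O(1/r)$ has to be sampled.

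## 5 Concluding Remarks

The separation of [A] holds in mean square at every fixed arity. Its threshold has the correct order for the original inputs, while the correct exponential base over all input distributions is $16$. Up to polynomial factors in $d$, this is the Monte Carlo cost $\kappa_d^2$ of estimating an average to accuracy $1/|\kappa_d|$. DeepSets can achieve this cost by sampling, and subexponential arity cannot improve its exponent.

**Limitations.** The upper bounds in Theorems 3.2 and 3.4 concern mean-square error, and the networks may depend on the input distribution. We do not determine the exponent for uniform approximation. We count only latent dimension, so the constructed feature maps and readouts may be expensive to evaluate. The exact power of $d$ in Corollary 3.3 and the exponent at exponential arity remain open. Our hard inputs are general measures, and the lower bounds make no claim about sets of a fixed size.

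## References

H. Alpert and L. Guth. A family of maps with many small fibers. *Journal of Topology and Analysis*, 7, 2015.

Anonymous. Exponential separation between linear Transformers and Janossy pooling networks from a functional perspective. Submission to ICLR 2027, 2026. Cited as [A].

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

M. Hochster and D. Laksov. The linear syzygies of generic forms. *Communications in Algebra*, 15:227–239, 1987.

R. Jayaram and D. P. Woodruff. Perfect $L_p$ sampling in a data stream. *SIAM Journal on Computing*, 50, 2021.

Y. Li, H. Lin, and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023. arXiv:2211.07132.

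Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing*, 50, 2021. arXiv:1904.05543.

R. L. Murphy, B. Srinivasan, V. Rao, and B. Ribeiro. Janossy pooling: Learning deep permutation-invariant functions for variable-size inputs. *ICLR*, 2019.

F. Nazarov. Local estimates of exponential polynomials and their applications to inequalities of uncertainty principle type. *St. Petersburg Mathematical Journal*, 5, 1994.

G. Ólafsson, A. Pasquale, and B. Rubin. Analytic and group-theoretic aspects of the cosine transform. arXiv:1209.1822, 2012.

A. Syed, A. Nambiar, and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, and I. Posner. Universal approximation of functions on sets. *Journal of Machine Learning Research*, 23, 2022.

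P. Wang, S. Yang, S. Li, Z. Wang, and P. Li. Polynomial width is sufficient for set representation with high-dimensional features. *ICLR*, 2024.

Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. *NeurIPS*, 2022.

## A Mean-Square Lower Bounds

### A.1 Polynomial measurements

**Proof of Lemma 4.1.** For $x\in\mathbb S^n$, define $J(x)\ge0$ by

$$J(x)^2=\det\big(\nabla P(x)(I-xx^\top)\nabla P(x)^\top\big),$$

where $\nabla P$ is the Jacobian matrix. On the sphere, $J^2$ is the Gram determinant of $x,\nabla P_1(x),\dots,\nabla P_m(x)$. It therefore agrees with a polynomial of degree at most $2+2m'(r-1)\le2D$. Put $J_*=\max_{\mathbb S^n}J$.

We may assume $J_*>0$. Indeed, by Lusin's theorem it suffices to treat continuous $\psi$. The map $P+\zeta(x_1,\dots,x_m)$ has the same type as $P$. Its tangential derivative at the last coordinate vector has rank $m$ for all sufficiently small $\zeta>0$. Since the event in the lemma is defined by a strict inequality, Fatou's lemma passes the bound to $\zeta=0$.

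Write $\omega_j$ for the volume of the unit ball in $\mathbb R^j$. For a set $I$ of coordinates, write $x_I$ for the coordinate projection and $dx_I$ for the corresponding exterior product.

*Volume of the image.* Define $U:\mathbb S^n\times\mathbb R^{m+1}\to\mathbb R^{n+1}$ by

$$U(x,\lambda)=\lambda_0x+\sum_{j=1}^m\lambda_j\nabla P_j(x).$$

By Sard's theorem, $U$ has a regular value $u$. Then $\Sigma=U^{-1}(u)$ is a smooth $m$-dimensional manifold.

Let $z\in P(\mathbb S^n)$ be a regular value of $P|_{\mathbb S^n}$. The function $\langle u,x\rangle$ attains a maximum on the compact fiber over $z$. Lagrange multipliers at this maximum give $(x,\lambda)\in\Sigma$ with $P(x)=z$. Sard's theorem and the area formula now imply

$$\mathrm{vol}_m\,P(\mathbb S^n)\le\int_\Sigma|dP_1\wedge\cdots\wedge dP_m|
\le J_*\sum_{|I|=m}\int_\Sigma|dx_I|.$$

For the second inequality, expand the form using the maximal minors of $\nabla P(I-xx^\top)$. By Cauchy–Binet, each minor has absolute value at most $J_*$.

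The preimages of a regular value $y$ of $x_I|_\Sigma$ are nonsingular solutions of the square system

$$\|x\|^2=1,\qquad U(x,\lambda)=u,\qquad x_I=y.$$

Each component of $U$ has degree at most $r$, so Bézout's inequality bounds their number by $2r^{n+1}$. Also, $x_I$ takes values in the unit ball. Since $\binom{n+1}{m}\le2^n$, the area formula gives

$$\mathrm{vol}_m\,P(\mathbb S^n)\le2^{n+1}r^{n+1}\omega_mJ_*.\tag{4}$$

*Volume of a fiber inside a ball.* Let $\Sigma_z$ be a regular fiber of $P|_{\mathbb S^n}$, and let $B_\delta$ be any ball of radius $\delta$. The volume element of $\Sigma_z$ is at most $\sum_{|I|=n-m}|dx_I|$. By Bézout's inequality, almost every value of $x_I|_{\Sigma_z}$ has at most $2r^m$ preimages. Hence

$$\mathrm{vol}_{n-m}(\Sigma_z\cap B_\delta)\le2^{n+1}r^m\omega_{n-m}\delta^{n-m}.\tag{5}$$

Let $E=\{x\in\mathbb S^n:\|x-\psi(P(x))\|<\delta\}$. Its intersection with each fiber lies in a ball of radius $\delta$. The coarea formula therefore bounds $\int_EJ\,d\mathrm{vol}_n$ by the product of (4) and (5).

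We have $\mathrm{vol}_n(\mathbb S^n)\ge2\omega_n$. Also $\omega_m\omega_{n-m}\le2^{n/2}\omega_n$, because a product of two unit balls lies in the ball of radius $\sqrt2$. Using $r^{2m+1}\le2^{3mr}\le2^n$ and $n-m\ge n/2$, we obtain

$$\mathbb E[J(X)\mathbf 1_E(X)]
\le2\,(4\sqrt2)^n\,r^{2m+1}(r\delta)^{n-m}J_*
\le(256r\delta)^{n/2}J_*.\tag{6}$$

*Removing the weight $J$.* Choose $x_*$ with $J(x_*)=J_*$. Write $X=x_*\cos\vartheta+y\sin\vartheta$, where $y$ is a uniform unit vector orthogonal to $x_*$. The angle $\vartheta\in[0,\pi]$ is independent of $y$. Its density is proportional to $\sin^{n-1}\vartheta$ and is at most $C\sqrt n$.

For fixed $y$, the function $J^2$ is a trigonometric polynomial in $\vartheta$ of degree at most $2D$, with maximum $J_*^2$. Lemma C.2 gives

$$\mathbb P(J(X)\le\tau J_*)\le C\sqrt n\,\tau^{1/(2D)},\qquad0<\tau\le1.$$

Together with (6), this yields

$$\mathbb P(X\in E)\le C\sqrt n\,\tau^{1/(2D)}+\tau^{-1}(256r\delta)^{n/2}.$$

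Take $\tau=(256r\delta)^{n/4}$. ∎

**Proof of Lemma 4.2.** We may assume $r\ge2$. For a sufficiently large absolute constant $C_1$, set

$$n=\big\lceil C_1r\big(m+(m'+1)\log L\big)\big\rceil.$$

It suffices to prove the bound $Cr^2n/L$. This is immediate if $n\ge L-1$, so assume $n<L-1$.

Our choice ensures that $n\ge3mr$. It also ensures that $p=n/(8r(m'+1))$ is at least $4$ and that the prefactor $C\sqrt n$ in Lemma 4.1 is at most $2^p$. Thus, on $\mathbb S^n$, every map $Q$ of type $(m,m',r)$ and every Borel $\psi$ satisfy

$$\mathbb P\big(\|X-\psi(Q(X))\|<\delta\big)\le(512r\delta)^4\qquad\text{for all }\delta>0.\tag{7}$$

The case $512r\delta>1$ is trivial.

Let $v=\mathbb E[A\mid P(A)]$. Set $e=v/\|v\|$, using a fixed unit vector when $v=0$, and put $\alpha=\langle e,A\rangle$. The vector $e$ is a Borel function of $P(A)$, and $\|v\|=\mathbb E[\alpha\mid P(A)]\le\mathbb E[\alpha_+\mid P(A)]$. Jensen's inequality gives

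$$\mathbb E\|v\|^2\le\mathbb E\alpha_+^2.$$

Given $A$, choose a uniform $n$-dimensional subspace $W$ of $A^\perp$, and let $V=\mathbb RA\oplus W$. By rotational invariance, conditionally on $V$ the vector $A$ is uniform on the unit sphere of $V$. Writing $\Pi$ for orthogonal projection, we have

$$\Pi_Ve=\alpha A+\Pi_We,\qquad\mathbb E[\|\Pi_We\|^2\mid A]\le\frac n{L-1}.$$

Put $w=\sqrt{2n/(L-1)}$. Given $A$, the event $\|\Pi_We\|\le w$ has probability at least $1/2$. If it occurs and $\alpha>u>0$, the angle between $A$ and $\Pi_Ve$ is less than $w/u$. The normalization of $\Pi_Ve$ is then at distance less than $w/u$ from $A$.

For fixed $V$, this normalization is a Borel function of $P|_V(A)$, defined arbitrarily where $\Pi_Ve=0$. Applying (7) conditionally on $V$ gives

$$\tfrac12\mathbb P(\alpha>u)\le(512rw/u)^4.$$

Consequently,

$$\mathbb E\alpha_+^2\le\int_0^\infty2u\min\{1,2(512rw/u)^4\}\,du\le Cr^2w^2\le Cr^2n/L.\qquad∎$$

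### A.2 The original distribution

**Proof of Lemma 4.3.** Expand $\prod_{i=1}^r(1+s\langle b,x_i\rangle+tH_A(x_i))$. A term with exactly $j$ harmonic factors has degree $j$ in $A$ and degree at most $r-j$ in $b$.

Choose a basis $p_1,\dots,p_{K_{k,r-1}}$ of the polynomials of degree at most $r-1$ on $\mathbb S^{k-1}$, so that its first $K_{k,r-2}$ elements span those of degree at most $r-2$. After integration,

$$Z=Z_0(b)+\sum_{i=1}^{K_{k,r-1}}p_i(b)P_i(A).$$

Each $P_i:\mathbb R^L\to\mathbb R^M$ has degree at most $r$. It is linear for $i>K_{k,r-2}$, since only terms with $j=1$ contribute to those coefficients. Hence $P=(P_i)_i$ has type $(MK_{k,r-1},MK_{k,r-2},r)$.

The pair $(b,P(A))$ determines $Z$. By independence,

$$\mathbb E[F\mid b,P(A)]=\big\langle\mathbb E[A\mid P(A)],Y_{k,q}(b)\big\rangle.$$

Jensen's inequality and orthonormality give $\mathbb E|\mathbb E[F\mid Z]|^2\le\mathbb E\|\mathbb E[A\mid P(A)]\|^2$. Apply Lemma 4.2. ∎

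**Proof of Theorem 3.1(1).** The network output is a function of $Z$, and conditional expectation minimizes squared error. Since $\mathbb EF^2=1$,

$$\|g-f\|_{L^2(\pi_d)}^2\ge1-\mathbb E|\mathbb E[F\mid Z]|^2.$$

Apply Lemma 4.3 with $L=\Theta(4^d/\sqrt d)$ and $K_{d,j}\le(d+1)^j$. For $r\ge2$, its numerator is at most $C_rMd^{r-1}$. ∎

### A.3 Harder distributions

**Proof of Lemma 4.5.** Since $\|Y_{k,q}(x)\|=\sqrt L$, the spherical cap bound gives $\mathbb P(|H_A(x)|>u)\le2e^{-u^2/2}$ for every $x$.

On each great circle, $H_A$ is a trigonometric polynomial of degree at most $q$. By Bernstein's inequality, it is $q\|H_A\|_\infty$-Lipschitz in geodesic distance. Its supremum norm is therefore at most twice its maximum absolute value on a geodesic $1/(2q)$-net. Such a net exists with at most $(Cq)^k$ points. A union bound shows that

$$E=\{\|H_A\|_\infty\le B\},\qquad B=C\sqrt{k\log q},$$

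has probability at least $0.99$.

Take $s=1/2$ and $t=1/(2B)$ in (2). On $E$, the measure $\mu_{A,b}$ is a probability measure. Let $\widetilde\pi_{k,q}$ be its law conditioned on $E$.

Define $Z$ as in Lemma 4.3, also outside $E$, and define a function $G$ of $Z$ by

$$\phi_2(Z)=\frac1{2k}\Big(\gamma_{k,0}+\frac{\gamma_{k,q}}{2B}G\Big).$$

Let $\xi\in\{-1,1\}$ be the sign of $G$, with $\xi=1$ when $G=0$. If the constant in the hypothesis on $M$ is small enough, Lemma 4.3 gives

$$\mathbb E[\xi F]\le\|\mathbb E[F\mid Z]\|_{L^2}\le0.1.$$

The variable $F$ has the law of $\sqrt L A_1$. Thus $\mathbb EF^4=3L/(L+2)\le3$, and Hölder's inequality gives $\mathbb E|F|\ge1/\sqrt3$. Pointwise,

$$0\le\tfrac12(|F|-\xi F)\le\min\{|F|,|F-G|\}.$$

By Cauchy–Schwarz, $\mathbb E[|F|\mathbf 1_{E^c}]\le0.1$. It follows that

$$\mathbb E[|F-G|\mid E]\ge\mathbb E[|F-G|\mathbf 1_E]\ge\tfrac12\big(1/\sqrt3-0.1\big)-0.1>\tfrac18.$$

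Using (3) and Lemma C.1, we conclude that

$$\|g-h\|_{L^2(\widetilde\pi_{k,q})}^2\ge\Big(\frac{\gamma_{k,q}}{32kB}\Big)^2
\ge\frac{c}{Lq^4k^{5/2}\log q}\ge\frac c{q^7L}.\qquad∎$$

**Proof of the lower bound in Theorem 3.2.** By choosing $\varepsilon_0$ small, we may assume that $\ell$ exceeds any fixed absolute constant. Fix an integer $3\le k\le\ell/2$, so that $k\le d$. Let $c_1\in(0,1)$ be smaller than the constant in the conclusion of Lemma 4.5. Choose the largest even $q\ge k$ satisfying

$$q^7L_{k,q}\le c_1\varepsilon^{-2}.$$

Such a $q$ exists. Indeed, by (9) below, the smallest even $q\ge k$ has $q^7L_{k,q}\le(k+1)^74^k\le c_1e^{2\ell}$.

For $q\ge k$, (9) also gives $L_{k,q+2}\le8L_{k,q}$ and $L_{k,q}\ge(q/k)^{k-2}$. The maximality of $q$ and its defining inequality therefore imply

$$L_{k,q}\ge c\varepsilon^{-2}q^{-7},\qquad q\le ke^{2\ell/(k-2)},\qquad\log L_{k,q}\le2\ell.$$

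A network satisfying the hypothesis of Lemma 4.5 has error greater than $\varepsilon$. Hence

$$M_r(h,\varepsilon)\ge\frac{c\,\varepsilon^{-2}\,e^{-14\ell/(k-2)}}{r^3\ell^8K_{k,r-1}}.\tag{8}$$

For the first bound, take $k=\lfloor\ell/2\rfloor$ and use $K_{k,r-1}\le\ell^{r-1}$.

For the second, put $u=\log(2r)$. If $u\ge\ell$, the claim follows from $M_r\ge1$ once $C\ge2$. Otherwise take $k=2+\lceil\sqrt{\ell/u}\rceil\le\ell/2$ and use $K_{k,r-1}\le r^k$. The logarithm of the factor lost in (8) is at most

$$14\sqrt{\ell u}+(k+3)u+8\log\ell+C\le C\sqrt{\ell u}.\qquad∎$$

## B Matching Upper Bounds

### B.1 The original distribution

**Proof of Lemma 4.4.** Put $j=r-1$. We may assume $d\ge2j$, since smaller $d$ can be absorbed in $C_r$. Divide the variables into $j$ groups of sizes $n_i\ge\lfloor d/j\rfloor$. Let $\mathcal F_{i,a}$ be the space of forms of degree $a$ in group $i$. The space of all forms of degree $q$ is

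$$\bigoplus_{q_1+\cdots+q_j=q}\ \bigotimes_{i=1}^j\mathcal F_{i,q_i}.$$

Consider a summand with every $q_i\ge3$. By Lemma C.3, $\mathcal F_{i,q_i}$ is generated, with linear coefficients, by

$$\lceil\dim\mathcal F_{i,q_i}/n_i\rceil\le2\dim\mathcal F_{i,q_i}/n_i$$

forms. Products of these forms generate the summand with coefficients of degree $j$.

For each remaining summand, use all its monomials as generators. At most $(d+1)^22^{2d-n_i}$ monomials of total degree $q$ have degree at most two in group $i$. The total number of generators is therefore at most

$$\Big(\frac2{\lfloor d/j\rfloor}\Big)^j\binom{d+q-1}{q}+j(d+1)^22^{2d-\lfloor d/j\rfloor}\le C_r\frac{4^d}{d^{j+1/2}}.\qquad∎$$

**Proof of Theorem 3.1(2).** Each component of $Y_{d,q}$ is a form of degree $q$. Lemma 4.4 gives polynomials $p_{ij}$ of degree at most $r-1$ such that

$$F=\sum_{i=1}^N\lambda_i(b)\sum_jA_jp_{ij}(b).$$

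For $\rho=\mu_{A,b}$ in the support of $\pi_d$,

$$b=\frac d\eta\int x\,d\rho,\qquad A=\frac{\sqrt{L_{d,q}}}\eta\int Y_{d,q}\,d\rho.$$

A product of at most $r$ such integrals is an integral against $\rho^{\otimes r}$. Hence each inner sum $\sum_jA_jp_{ij}(b)$ is one $r$-ary pooled feature. Pool these $N$ features and the $d$ coordinates of $b$, and use the displayed polynomial as the readout. ∎

### B.2 Arbitrary distributions

**Proof of Lemma 4.6.** Let $m=\lceil C\log(n/\delta)\rceil$. For each $i\le n$, let $\tau_{i,1}<\tau_{i,2}<\cdots$ be the arrival times of an independent unit-rate Poisson process. Attach an independent vector $G_{i,j}\sim N(0,I_m)$ to each arrival. Define column $i$ of $S$ as $\sum_j\tau_{i,j}^{-1}G_{i,j}$. This series converges almost surely because $\sum_j\tau_{i,j}^{-2}<\infty$ almost surely.

Given $y=Sp$, the decoder returns $i$ if it is the unique index with $\cos\angle(y,G_{i,1})\ge0.8$. Otherwise it reports failure.

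Fix $p$. Merge the points $\tau_{i,j}/p_i$ over all $i$ with $p_i>0$. By Poisson superposition, they form a unit-rate process $T_1<T_2<\cdots$. Their labels $I_1,I_2,\dots$ are independent with law $p$ and are independent of $(T_j)_j$. The attached vectors $G_j$ remain independent standard Gaussians, independent of all times and labels. We have

$$y=\sum_jT_j^{-1}G_j,\qquad G_1=G_{I_1,1}$$

almost surely. The rearrangement is valid because, conditionally on the Poisson processes, the series is an orthogonal series in $L^2$. It follows that the event

$$E=\{\cos\angle(y,G_1)\ge0.8\}$$

is independent of $I_1$, and that its probability $\theta$ does not depend on $p$. Returning $I_1$ on $E$ and failure otherwise gives the ideal law in the lemma.

Put $\sigma^2=\sum_jT_j^{-2}$. Conditionally on the Poisson processes, $y/\sigma$ and $G_{i,1}$ are jointly Gaussian, each standard, with coordinatewise correlation $\varrho_i=p_i/(\tau_{i,1}\sigma)$. Concentration of their squared norms and inner products shows that

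$$|\cos\angle(y,G_{i,1})-\varrho_i|\le0.05\quad\text{for all }i,$$

except with probability $Cne^{-cm}\le\delta$.

For $i\ne I_1$, we have $\varrho_i\le\varrho_{I_1}$ and $\varrho_i^2+\varrho_{I_1}^2\le1$. Hence $\varrho_i\le1/\sqrt2<0.75$. Outside the exceptional event, the decoder therefore agrees with the ideal output.

Finally,

$$\theta\ge\mathbb P(T_1^{-1}\ge0.9\sigma)-Cne^{-cm}.$$

The first term is a positive absolute constant. To see this, bound $\sum_{j\ge2}T_j^{-2}$ by $\sum_{j\ge2}(T_j-T_1)^{-2}$. This sum is almost surely finite and independent of the exponential variable $T_1$, which can be arbitrarily small. A sufficiently large constant in the definition of $m$ gives $\theta\ge c$. ∎

**Proof of Lemma 4.7.** We may assume $R\le2\Lambda$. Cover the sphere by $n\le(C\Lambda/\varepsilon)^d$ open balls of radius $\varepsilon/(4\Lambda)$, with centers $x_i$ on the sphere. Let $\chi=(\chi_i)_i$ be a subordinate continuous partition of unity. Put

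$$p=\int\chi\,d\rho,\qquad\overline\Phi(\rho)=\sum_ip_i\Psi(x_i,u_\rho).$$

Then $\|\overline\Phi(\rho)-\Phi(\rho)\|\le\varepsilon/4$.

Take $N=\lceil C_2(1+R^2/\varepsilon^2)\rceil$ independent samplers from Lemma 4.6, each with $\delta=N^{-2}$. Use the continuous feature map

$$\phi_1(x)=\big(u(x),S_1\chi(x),\dots,S_N\chi(x)\big).$$

Its dimension is at most $j+CN\log(nN^2)$, which satisfies the stated bound. The pooled vector is $(u_\rho,S_1p,\dots,S_Np)$.

Let $\widehat\Phi$ average $\Psi(x_i,u_\rho)$ over the indices returned by successful samplers. If all samplers fail, let it equal $\Psi(x_1,u_\rho)$. In every case, $\|\widehat\Phi-\overline\Phi\|\le R$.

Fix $\rho$. For ideal samplers, the number $N'$ of successes is binomial with parameters $N$ and $\theta$. Given $N'$, the expected squared error relative to $\overline\Phi$ is at most $2R^2/(N'+1)$. Moreover, $\mathbb E(N'+1)^{-1}\le1/(\theta N)$. The actual joint law is within total variation distance $N\delta$ of the ideal one, so

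$$\mathbb E\|\widehat\Phi-\overline\Phi\|^2\le\frac{2R^2}{\theta N}+R^2N\delta\le\frac{\varepsilon^2}{16}$$

when $C_2$ is large enough.

This bound holds for every $\rho$. By Fubini's theorem, some fixed choice of the samplers satisfies $\|\widehat\Phi-\Phi\|_{L^2(\pi)}\le\varepsilon/2$. The resulting readout is Borel and is bounded on the range of the pooled vector. Continuous functions are dense in $L^2$ of the law of that vector. We may therefore replace the readout by a continuous one at an additional error of at most $\varepsilon/2$. ∎

**Proof of Theorem 3.4.** Let $u(x)$ list the $d(d+3)/2$ monomials of degrees one and two. Since the attention maps are affine, $\mathrm{Attn}_\rho(x)$ is a polynomial in $(x,u_\rho)$. Thus $\varphi_1(\mathrm{Attn}_\rho(x))=\Psi(x,u_\rho)$ for a continuous $\Psi$.

Apply Lemma 4.7 with Lipschitz constant $\Lambda'=\Lambda/\mathrm{Lip}(\varphi_2)$, range bound $R=2\Lambda'$, and accuracy $\varepsilon/\mathrm{Lip}(\varphi_2)$. Compose its readout with $\varphi_2$. ∎

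**Proof of the upper bound in Theorem 3.2.** By Jackson's theorem, there is a polynomial $p$ of degree at most $r-1$ with $||z|-p(z)|\le C_3/r$ on $[-1,1]$. Markov's inequality for polynomials gives $|p'|\le Cr^2$ there. For $0\le j\le r-1$,

$$\int\langle x,\boldsymbol m_\rho\rangle^j\,d\rho(x)=\int\prod_{i=2}^{j+1}\langle x_1,x_i\rangle\,d\rho^{\otimes r}.$$

Hence $\int p(\langle x,\boldsymbol m_\rho\rangle)\,d\rho$ is a single $r$-ary feature. If $C_3/r\le\varepsilon$, this feature suffices.

Otherwise, apply Lemma 4.7 to the remainder, with

$$u(x)=x,\qquad\Psi(x,v)=|\langle x,v\rangle|-p(\langle x,v\rangle),\qquad R=2C_3/r,\qquad\Lambda=Cr^2.$$

Since $r<C_3/\varepsilon$, we have $\log(\Lambda/\varepsilon)\le C\ell$. Adding the polynomial feature to the resulting network proves the bound. ∎

**Proof of Corollary 3.3.** Rescaling the readout gives $M_r(f,a)=M_r(h,\varepsilon)$ with $\varepsilon=a/|\kappa_d|$. Here

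$$\varepsilon^{-2}=\Theta_{a,\eta}(16^dd^{9/2}),\qquad\ell=d\log4+O_{a,\eta}(\log d).$$

Theorem 3.2 applies for large $d$ and gives the displayed bounds.

If $\log r_d=o(d)$, its second lower bound and its upper bound are both $16^{d+o(d)}$. Otherwise there is $\alpha>0$ such that $r_d\ge e^{\alpha d}$ along a subsequence. Along that subsequence, the upper bound gives

$$\limsup M_{r_d}(f,a)^{1/d}\le\max\{1,16e^{-2\alpha}\}<16.\qquad∎$$

## C Auxiliary Tools

For $k\ge3$, the following facts are standard (Atkinson & Han, 2012):

$$\|Y_{k,q}(x)\|^2=L_{k,q},\qquad\binom{q+k-2}{q}\le L_{k,q}\le2\binom{q+k-2}{q}.\tag{9}$$

Every spherical harmonic $H$ of degree $q$ satisfies $\int|\langle b,x\rangle|H(x)\,d\nu_k(x)=\gamma_{k,q}H(b)$. The eigenvalue vanishes for odd $q$. For even $q\ge2$ (Ólafsson et al., 2012),

$$|\gamma_{k,q}|=\frac{\Gamma(k/2)\,\Gamma((q-1)/2)}{2\pi\,\Gamma((k+q+1)/2)}.$$

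**Lemma C.1 (Eigenvalue scale).** *For $k\ge3$ and even $q\ge k-1$, we have $L_{k,q}\gamma_{k,q}^2=\Theta(k^{1/2}q^{-4})$, with absolute constants.*

**Proof.** Apply the Gamma duplication formula to the three factorials in the binomial coefficient. This gives

$$\binom{q+k-2}{q}\gamma_{k,q}^2=\frac1{4\pi^{3/2}}\cdot
\frac{\Gamma(\frac k2)}{\Gamma(\frac{k-1}2)}\cdot
\frac{\Gamma(\frac{q-1}2)^2}{\Gamma(\frac{q+1}2)\Gamma(\frac{q+2}2)}\cdot
\frac{\Gamma(\frac{q+k-1}2)\Gamma(\frac{q+k}2)}{\Gamma(\frac{q+k+1}2)^2}.$$

By Stirling's formula, the three ratios have orders $k^{1/2}$, $q^{-5/2}$ and $(q+k)^{-3/2}$. Now use (9) and $q+k=\Theta(q)$. ∎

For $k=d$ and $q=2\lfloor d/2\rfloor$, (9) and Lemma C.1 give the orders of $L_{d,q}$ and $\kappa_d$ stated in Section 3.1.

**Lemma C.2 (Remez–Turán inequality; Nazarov, 1994).** *If $p$ is a nonzero trigonometric polynomial of degree at most $N$, where $N\ge1$, and $0<u\le1$, then*

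$$\big|\{\vartheta\in[0,2\pi]:|p(\vartheta)|\le u\|p\|_\infty\}\big|\le Cu^{1/(2N)}.$$

**Lemma C.3 (Hochster & Laksov, 1987).** *For $N$ generic complex forms of degree $a\ge2$ in $n$ variables, their products with linear forms span a space of dimension $\min\{nN,\binom{n+a}{a+1}\}$.*

The forms in Lemma C.3 may be chosen real. The maximal-rank condition is the nonvanishing of a minor in their coefficients, and a nonzero polynomial cannot vanish at every real point.
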